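\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\title{Reverse-Engineering Deep ReLU Networks\\ from Activation Patterns Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nin}{n_\text{in}}
\newcommand{\eps}{\varepsilon}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network can often be recovered from the positions of the boundaries between its linear regions. We show that for a typical wide network, the positions are not needed. Suppose we are told only which sets of neurons can be active together, with no inputs, outputs, activation values, or frequencies. For a randomly initialized network of any fixed depth, with widths a sufficiently large polynomial in the input dimension $\nin$, we prove that this finite list determines every hidden weight and bias to within $e^{-c\nin}$, up to scaling of neurons and an affine change of input. The conclusion holds against every other network of the same architecture, and the exponent is optimal up to a logarithmic factor. We also give an algorithm that recovers the parameters in time polynomial in the length of the list.
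\end{abstract}

\section{Introduction}
Each input to a ReLU network switches some neurons on and the rest off. As the input varies, we obtain a finite list of on/off patterns, which we call the \emph{code} of the network. The code is unchanged by any distortion of input space. One might therefore expect it to say little about the real numbers that define the network.

Rolnick and K\"ording \cite{RK} showed that these numbers can be read from geometry. Each neuron switches along a bent hyperplane, and its weights are revealed by how sharply that hyperplane bends. To measure a bend, however, one must know the input in the network's own coordinates. In the biological problem that helped motivate their work, this is often what is missing. An experimenter may see which cells in a circuit fire, while the signal entering the circuit has passed through unknown stages of processing. This raises a basic question: are the weights encoded in the geometry of the boundaries, or already in their combinatorics?

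We prove that in wide random networks the combinatorics suffice, and to exponential precision. In high dimension, the hyperplanes of the first layer have exponentially many vertices, so each hyperplane passes exponentially close to many of them. The code records the side on which each vertex falls, and these near-collisions lock the arrangement in place. They also create exponentially small regions, whose patterns specify the input almost exactly. We use those regions to measure the deeper layers.

Our contributions are as follows.
\begin{itemize}
\item We prove that the combinatorial type of a random hyperplane arrangement determines it up to a projective map and exponentially small error.
\item We prove that the code of a wide random ReLU network determines all its hidden layers to exponential precision, and that this precision is nearly the best possible.
\item We give an algorithm that carries out the reconstruction.
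\end{itemize}
To our knowledge, earlier recovery theorems for deep ReLU networks all use real-valued information, such as outputs or the positions of boundaries. The first result also appears to be new as a statement in discrete geometry.

\section{Related work}
Identifiability of a ReLU network from its function was studied in \cite{RK,PL,GLR}, and more recently in \cite{GM,GGM}. Algorithms that extract weights by querying appear in \cite{RK,CJM,DG}. We take from \cite{RK} the principle that a weight is visible where one boundary crosses another. Lemma~\ref{lem:weights} is a version of this principle that uses only signs.

Masden \cite{Masden} showed that for generic networks, the sign vectors with entries in $\{-,0,+\}$ determine the polyhedral complex of linear regions combinatorially. The binary patterns that we use need not determine even this much \cite{Masden,FFW}. Experiments in \cite{Goring} suggest that activation signs carry much of a network's computation. In neuroscience, combinatorial codes have been used to infer the structure of stimulus space \cite{CI}, and the codes of one-layer networks are studied in \cite{IKR}.

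The code of a single layer is an oriented matroid \cite{OM}. By Mn\"ev's universality theorem \cite{Mnev}, the set of arrangements with a given oriented matroid can be arbitrarily complicated. The closest positive result that we know is due to Goaoc et al.~\cite{Goaoc}. They show that suitable measures in the plane are determined up to a projective map by the limiting statistics of their order types. Uniqueness results of a similar kind hold for ordinal embedding \cite{KvL}. These concern fixed dimension as the number of points tends to infinity. Our Lemma~\ref{lem:coarse} is a quantitative relative of them, based on the fundamental theorem of projective geometry and the stability argument of Hyers \cite{Hyers}. The main new steps are to obtain exponential precision from polynomially many hyperplanes, and to carry it through further layers.

\section{Theoretical framework}We consider fully connected networks with input dimension $\nin$ and $L$ hidden layers of widths $n_1,\ldots,n_L$. We write $d=\nin+1$. The preactivations are
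$$z^1(x)=W^1x+b^1,\qquad z^k(x)=W^k\ReLU(z^{k-1}(x))+b^k .$$
A \emph{random network} has independent centered Gaussian parameters, with variance $2/\text{fan-in}$ for weights and $1$ for biases, as in the experiments of \cite{RK}.

\subsection{Codes and equivalent networks}
The \emph{boundary} of a neuron $z$ is $B_z=\{x:z(x)=0\}$. An input that lies on no boundary has an \emph{activation pattern} in $\{+,-\}^{n_1+\cdots+n_L}$, listing the signs of all preactivations. The \emph{code} $\C(\N)$ is the set of activation patterns of $\N$.

Two operations preserve the code. The first is an invertible affine change of input. The second is scaling: we multiply the incoming weights and bias of a neuron by a positive number and divide its outgoing weights by that number. Networks related by these operations are \emph{equivalent}. The output layer has no effect on the code, and we omit it.

\subsection{The first layer as an arrangement}
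Rescale the input so that the first-layer weights have variance $1$, and add a coordinate $x_0$ that multiplies all biases. Inputs then correspond to unit vectors $x\in\R^d$ with $x_0>0$. The first-layer neurons become independent standard Gaussian vectors $a_1,\ldots,a_n\in\R^d$, where $n=n_1$. We add $a_0=\sqrt d\,e_0$ and call all these vectors \emph{rows}.

The \emph{sign vector} of $x\in\R^d$ is $(\sgn(a_j\cdot x))_{j=0}^n$. A sign vector with no zeros is a \emph{cell}. The code lists the cells with $x_0>0$, and the other cells are their negatives. A \emph{vertex} is a unit vector orthogonal to a set $S$ of $d-1$ rows. We write $A_S$ for the matrix of these rows and $A_S^+$ for its pseudoinverse.

\subsection{Main result}
Throughout, $A_0$ is a sufficiently large absolute constant, the depth $L$ and exponent $A\ge A_0$ are fixed, and $d\to\infty$.

\begin{thm}[Patterns imply the first layer]\label{thm:first}
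Let $d^{A_0}\le n\le d^A$. With probability $1-o(1)$, the following holds for all $a_0',\ldots,a_n'\in\R^d$ whose cells include those of $a_0,\ldots,a_n$. There are an invertible matrix $G$ and scalars $\gamma_j>0$ such that
$$|\gamma_jG^\top a_j'-a_j|\le e^{-d/200}\qquad\text{for all }j.$$
\end{thm}

\begin{thm}[Patterns imply all hidden layers]\label{thm:main}
Let $\N$ be a random network with all widths in $[d^{A_0},d^A]$. There is $c=c(L,A)>0$ such that the following holds with probability $1-o(1)$. Every network $\N'$ of the same architecture with $\C(\N')\supseteq\C(\N)$ is equivalent to a network whose weights and biases all lie within $e^{-cd}$ of those of $\N$.
\end{thm}

The proofs are in Appendices~\ref{app:first} and~\ref{app:main}. The network $\N'$ need not be random, generic, bounded, or close to $\N$. In particular, suppose that some bijection of input space, continuous or not, carries the active and inactive sides of each boundary of $\N$ to those of the corresponding boundary of $\N'$. Then the two networks are equivalent up to exponentially small error.

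Here is the idea behind Theorem~\ref{thm:first}. Matching the cells of the two arrangements gives a map that nearly preserves straight lines, so it is nearly projective. This leaves a polynomially small error. Now fix one hyperplane and consider the vertices exponentially close to it. Those on its two sides move by the same amount on average, yet none may cross it. Hence nearly all of them must move along with the hyperplane. We show that the only motions compatible in this way with most hyperplanes are projective. Removing the projective part shrinks the error, and the argument can be repeated.

\section{Algorithm}\label{sec:alg}
The algorithm is given the architecture and the code. Put $\eps=e^{-d/100}$.

\subsection{The first layer}
\textbf{A first estimate.} Estimate the angle between two cells as $\pi$ times the fraction of rows on which they differ. Greedily choose $d$ cells whose estimated angles are pairwise within $n^{-2/5}$ of $\pi/2$; these serve as axes. For each $j$, find the cell farthest from the set of cells that are negative on row $j$. Let $\hat a_j$ be $\sqrt d$ times the vector of cosines of its estimated angles to the axes. Set $\delta=n^{-1/3}$.

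\textbf{Refinement.} The cells determine the sign of each row at each vertex. We seek corrections to the $\hat a_j$, with entries at most $9\delta$ in absolute value, that respect these signs at every vertex with $\|\hat A_S^+\|\le200d$. We linearize these constraints in the corrections and allow slack $d^5\delta^2$, which gives a linear program. Apply any solution, halve $\delta$, and repeat until $\delta<\sqrt\eps$. Finally, rotate and rescale so that $\hat a_0=a_0$.

\subsection{Additional layers}
\textbf{Locating inputs.} For each pattern in the code, with cell $(\sigma_j)$, consider the unit vectors $x$ such that $\sigma_j\hat a_j\cdot x\ge-\sqrt{d\eps}$ for all $j$. If this set has diameter at most $\eps^{1/6}$, keep the pattern and choose a point $\hat x$ in the set.

\textbf{Solving for weights.} Suppose that layers $1,\ldots,k-1$ have been estimated, and evaluate them at each $\hat x$. For a neuron in layer $k$, each kept pattern gives a linear inequality on its weights and bias. Choose any vector of maximum norm $1$ that satisfies these inequalities, with the exponentially small slack specified in Appendix~\ref{app:alg}.

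\section{Discussion}
\subsection{Correctness and precision}
\begin{thm}[Correctness of the algorithm]\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:main}, with probability $1-o(1)$ the algorithm runs in time polynomial in $|\C(\N)|$ and returns a network equivalent to one within $e^{-cd}$ of $\N$.
\end{thm}

A finite list cannot determine real parameters exactly. The next result shows that our exponent can be improved by at most a factor $O(\log d)$.

\begin{prop}[Limit of precision]\label{prop:lower}
There is $C=C(L,A)$ such that, with probability $1-o(1)$, some network with the same code as $\N$ is not equivalent to any network within $d^{-Cd}$ of $\N$.
\end{prop}

Both statements are proven in Appendix~\ref{app:alg}. The code has $d^{\Theta(d)}$ elements, and our proofs rely on rare ones. We do not claim recovery from polynomially many sampled patterns.

\subsection{Assumptions}
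Randomness cannot be replaced by the exclusion of a set of measure zero. Take rows $(1,t_j,\ldots,t_j^{d-1})$ with $0=t_0<t_1<\cdots<t_n$. All maximal minors are positive, so every choice of the $t_j$, and every small perturbation of these rows, gives the same code. Thus there are open sets of arbitrarily wide networks whose codes leave the weights far from determined.

The constant $A_0$ in our proof is large, and we do not know whether widths proportional to $d$ suffice. We assume that the layer containing each neuron is known. We also do not treat trained networks, whose weights lack the independence that we use.

\section{Conclusion}
For a typical wide ReLU network, knowing which neurons can be active together is almost the same as knowing every hidden parameter. The angles at which boundaries bend, which earlier methods had to measure, are forced by the way the boundaries cut one another. It would be valuable to learn how much of this rigidity survives training, and how much can be used when only common patterns are observed.

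\begin{thebibliography}{99}\small
\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler. \emph{Oriented Matroids}, 2nd ed. Cambridge University Press, 1999.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{CJM} N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
\bibitem{CI} C. Curto, V. Itskov. Cell groups reveal structure of stimulus space. \emph{PLoS Comput. Biol.}, 2008.
\bibitem{DFS} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
\bibitem{DG} A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.
\bibitem{FFW} B. Finkel, Y. Fu, C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.
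\bibitem{GGM} J. M. Gegenfurtner, M. Grillo, G. Mont\'ufar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
\bibitem{Goaoc} X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, J. Volec. Limits of order types. SoCG, 2015; full version, 2018.
\bibitem{Goring} N. G\"oring, S. Zhang, R. Holtzman, Y. Nam, A. Louis. The sign code: the hidden binary nature of deep networks. arXiv:2610.23616, 2026.
\bibitem{GLR} J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.
\bibitem{GM} M. Grillo, G. Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
\bibitem{Hyers} D. H. Hyers. On the stability of the linear functional equation. \emph{PNAS}, 1941.
\bibitem{IKR} V. Itskov, A. Kunin, Z. Rosen. Hyperplane neural codes and the polar complex. In \emph{Topological Data Analysis}, Springer, 2020.
\bibitem{KvL} M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. COLT, 2014.
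\bibitem{Masden} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. \emph{SIAM J. Appl. Algebra Geom.}, 2025.
\bibitem{Mnev} N. E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Math. 1346, 1988.
\bibitem{PL} M. Phuong, C. Lampert. Functional vs.\ parametric equivalence of ReLU networks. ICLR, 2020.
\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. \emph{J. Symbolic Comput.}, 1992.
\bibitem{RK} D. Rolnick, K. K\"ording. Reverse-engineering deep ReLU networks. ICML, 2020.
\end{thebibliography}

\appendix

\section{Preliminaries}
We take $d$ large. The constants $c,C$ may change from line to line. They are absolute until Appendix~\ref{app:main}, and may then depend on $L$ and $A$. Put
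$$\eps=e^{-d/100},\qquad m=d^{210},\qquad r=d^{-103}.$$
We choose $A_0$ after all other absolute constants. With probability $1-o(1)$, the rows are in general position and have norms in $[\sqrt d/2,2\sqrt d]$, and we assume this. Almost surely no neuron vanishes on an open set, since its bias is independent and continuously distributed. Thus inputs on no boundary are dense.

We use two standard facts.
\begin{enumerate}
\item[(F1)] Among lists of $n+1$ vectors in $\R^d$, exactly those in general position have the most cells. Also, $\sigma\in\{-,0,+\}^{n+1}$ is the sign vector of some point if and only if filling its zeros from any cell gives a cell \cite{OM}. Hence the two lists in Theorem~\ref{thm:first} are both in general position and have the same sign vectors.
\item[(F2)] Given $M\ge d^3$ independent standard Gaussian vectors in $\R^d$, with probability at least $1-e^{-d}$ every intersection of three affine halfspaces with Gaussian measure at least $M^{-1/2}$ contains one of them. This is the $\eps$-net theorem \cite{BEHW} for a class of VC dimension $O(d)$.
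\end{enumerate}

Call a vertex \emph{stable} if $\|A_S^+\|\le16d$. Let $\Gamma$ be a fixed set of $m$ Gaussian rows, and assume that (F2) holds for it.

\begin{lem}\label{lem:vertex}
Every unit vector $p$ is within $r$ of a stable vertex $\pi(p)$ formed from rows in $\Gamma$. If $p\perp a_i$, it is also within $r$ of a stable vertex $\pi_i(p)$ formed from $a_i$ and rows in $\Gamma$.
\end{lem}
\begin{proof}
Let $V$ be $p^\perp$ in the first case and $\{p,a_i\}^\perp$ in the second. Consider the rows in $\Gamma$ with $|a\cdot p|<10m^{-1/2}$. For each unit $u\in V$, one of them has $a\cdot u>1$, by (F2). Choose those whose projections to $V$ form a basis of maximum volume. By Cramer's rule, every other projection is a combination of these with coefficients in $[-1,1]$. So the chosen rows $S$ satisfy $|A_Su|\ge d^{-1/2}|u|$ on $V$.

In the second case, add $a_i$ to $S$. For $y=u+ta_i/|a_i|$ we then have
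$$|A_Sy|\ge\max\{|t|\sqrt d/2,\ d^{-1/2}|u|-2d|t|\}.$$
In both cases $|A_Sy|\ge|y|/(16d)$ on $p^\perp$, which gives stability. Since $|A_Sp|\le10\sqrt{d/m}$, the kernel of $A_S$ contains a unit vector within $r$ of $p$.
\end{proof}

Let $\nu$ be the law of $\pi(p)$ for $p$ uniform on the unit sphere. Let $\nu_i$ be the law of $\pi_i(p)$ for $p$ uniform on the unit sphere of $a_i^\perp$. Under these laws and their mixtures, every unit $u$ satisfies
\begin{equation}\label{eq:tail}
\Pr(|u\cdot v|\ge s+r)\le2e^{-(d-1)s^2/2},\qquad \E|u\cdot v|^4\le Cd^{-2}.
\end{equation}

For an independent standard Gaussian vector $a$, define
$$\omega_\pm(v)=\eps^{-1}\One\{0<\pm a\cdot v<\eps\},\qquad\omega=\omega_++\omega_-.$$
If $v,u$ are unit vectors and $s=v\cdot u$ has $|s|\le3/4$, the bivariate Gaussian density gives, for all four choices of sign,
\begin{equation}\label{eq:two}
\E\,\omega_\pm(v)\omega_\pm(u)=K(s)+O(\eps),\qquad K(s)=\frac1{2\pi\sqrt{1-s^2}}.
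\end{equation}
By \eqref{eq:tail}, pairs with $|s|>1/2$ have measure at most $\eps^{10}$. Whenever we integrate using \eqref{eq:two}, the integrand is at most $d^C\eps^{-4}$, so these pairs contribute $O(\eps)$.

\section{Proof of Theorem \ref{thm:first}}\label{app:first}
\subsection{A first bound}
\begin{lem}\label{lem:coarse}
Theorem~\ref{thm:first} holds with $n^{-1/6}$ in place of $e^{-d/200}$.
\end{lem}
\begin{proof}
Put $\rho=n^{-1/5}$ and assume (F2) for $a_1,\ldots,a_n$. Let $x,y,u$ be unit vectors with $\angle(x,y)\le7\pi/8$, such that no row is positive on $x$ and $y$ and negative on $u$. We claim that $u$ is within $\rho$ of $\cone(x,y)$.

Indeed, if the distance is $s>0$, some unit $h$ has $h\cdot x\ge0$, $h\cdot y\ge0$ and $h\cdot u=-s$. Adding $\frac s2\frac{x+y}{|x+y|}$ to $h$ makes all three signs strict, with margin $cs$. These conditions involve at most three dimensions, so they hold on a set of Gaussian measure at least $cs^2$. By (F2), $s\le Cn^{-1/4}\le\rho$.

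For $t\ne0$, let $\Phi(t)$ be a unit vector whose sign vector for $(a_j)$ equals that of $t$ for $(a_j')$. It exists by (F1). The claim shows that
\begin{equation}\label{eq:cone}
\Phi(t+t')\text{ is within }\rho\text{ of }\cone(\Phi(t),\Phi(t'))\quad\text{if }\angle(\Phi(t),\Phi(t'))\le7\pi/8.
\end{equation}
Write $\approx$ for equality of directions up to $O(\rho)$. Taking $x=y$ in the claim shows that $\Phi$ is well defined up to $\approx$, and that its jumps along a line segment have size $O(\rho)$.

Choose $g_0,\ldots,g_{d-1}$ with $\Phi(g_i)\approx e_i$. As $s$ runs from $0$ to $\infty$, the vector $\Phi(g_0+sg_i)$ follows the arc from $e_0$ to $e_i$. We may therefore rescale $g_i$ so that $\Phi(g_0+g_i)\approx e_0+e_i$.

For distinct $i,k\ne0$, two applications of \eqref{eq:cone} give $\Phi(g_0+g_i+g_k)\approx e_0+e_i+e_k$. Writing this sum as $g_0+(g_i+g_k)$ then gives $\Phi(g_i+g_k)\approx e_i+e_k$. Applying \eqref{eq:cone} to $(g_i-g_k)+(g_k+g_l)=g_i+g_l$ gives $\Phi(g_i-g_k)\approx e_i-e_k$ for all $i\neq k$.

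For $s\in[0,1]$, it follows from \eqref{eq:cone} that $\Phi(g_i+sg_k)\approx e_i+f_{ik}(s)e_k$, where $f_{ik}(s)\in[0,1]$, $f_{ik}(0)=0$ and $f_{ik}(1)=1$. Let $s,t\ge0$ with $s+t\le1$, and let $l$ be a third index. The vector $\Phi(g_i+(s+t)g_k+tg_l)$ is within $O(\rho)$ of each of
$$\cone(e_i+f_{ik}(s+t)e_k,\,e_l),\quad\cone(e_i+f_{il}(t)e_l,\,e_k),\quad\cone(e_i+f_{ik}(s)e_k,\,e_k+e_l).$$
The first two determine its direction, and the third yields
$$f_{ik}(s+t)=f_{ik}(s)+f_{il}(t)+O(\rho).$$
Setting $s=0$ shows $f_{il}=f_{ik}+O(\rho)$. So $E(s)=f_{ik}(s)-s$ satisfies $E(s)=E(2s)/2+O(\rho)$ for $s\le1/2$, and $E(1-s)=-E(s)+O(\rho)$. Thus $\sup|E|\le\frac12\sup|E|+O(\rho)$. The same argument applies after changing the signs of the $g_i$. We conclude that
$$\Phi(sg_i+tg_k)\approx se_i+te_k\qquad\text{for all }(s,t)\ne0.$$

Let $G$ have columns $g_i$. Fix $j$, write $b=a_j/|a_j|$, and let $b_k$ be a coordinate of largest modulus. The $k$th coordinate of $G^\top a_j'$ has the sign of $b_k$, so a positive multiple $b'$ of this vector has $b_k'=b_k$. For $i\ne k$ and $C$ large enough, the last display shows that $b$ and $b'$ have the same signs on the two vectors $b_ke_i-b_ie_k\pm C\rho e_k$. Hence $|b_i'-b_i|\le C\rho$. After scaling, every row has error at most $Cd\rho\le n^{-1/6}$. Finally, $G$ is invertible, since by (F2) the rows $a_j$ do not all lie near one hyperplane through the origin.
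\end{proof}

\subsection{Shrinking the error}
\begin{lem}\label{lem:refine}
With probability $1-o(1)$, the following holds whenever $\sqrt\eps\le\delta\le n^{-1/6}$ and $|a_j'-a_j|\le\delta$ for all $j$. For a stable vertex $v$ with rows $S$, let $v'$ be the nearby unit vector orthogonal to $(a_j')_{j\in S}$. Suppose that
$$\sgn(a_j\cdot v)\,a_j'\cdot v'\ge-n^{-1/7}\delta\qquad\text{for all $j$ and all stable }v.$$
Then there are $G=I+O(d^4\delta)$ and $\gamma_j=1+O(d^4\delta)$ such that $|\gamma_jG^\top a_j'-a_j|\le d^{-6}\delta$ for all $j$.
\end{lem}
\begin{proof}
Write $a_j'=a_j+\delta\Delta_j$, with $|\Delta_j|\le1$. Then
$$v'=v+\delta\xi(v)+O(d^4\delta^2),\qquad\xi(v)=-A_S^+\Delta_Sv.$$
The field $\xi$ is linear in $\Delta$, and satisfies $\xi(v)\perp v$ and $|\xi(v)|\le d^2$.

Fix a row $i$, put $\mu=(\nu+\nu_i)/2$, and condition on $\Gamma$ and $a_i$. Integrals are with respect to $\mu$ unless stated otherwise, and expectations are over a fresh Gaussian vector $a$.

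\textbf{Step 1: most hyperplanes are balanced.} By \eqref{eq:two}, we have $\E(\int\omega)^2\le C$. Also, for any fixed vector-valued function $g$ with $|g|\le1$,
$$\E\Big|\int(\omega_+-\omega_-)g\Big|^2=O(\eps).$$
Since $s^2K(s)$ is Lipschitz on $[-3/4,3/4]$, the same formula gives
$$\E\Big\|\int\omega(v)vv^\top d\nu(v)-\int\omega(p)pp^\top dp\Big\|_F^2=O(r),$$
where $dp$ is the uniform measure. If $|a|\in[\sqrt d/2,2\sqrt d]$, the second matrix is at least $c/d$ on $a^\perp$.

Call $a$ \emph{regular} if its norm lies in this range and
\begin{enumerate}
\item[(a)] $\int\omega\le d^{50}$;
\item[(b)] $\int\omega(v)(y\cdot v)^2\ge c|y|^2/d$ for all $y\perp a$;
\item[(c)] $\int(\omega_+-\omega_-)v$ and $\int(\omega_+-\omega_-)\xi$ have norm at most $\eps^{1/4}$, for every $\Delta$ as above.
\end{enumerate}
By Markov's inequality, $a$ is regular with probability $1-O(d^{-100})$. For (c), we apply the inequality to each of the at most $(m+1)d$ relevant coordinates of $\Delta$ and use linearity. Define
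$$Q_a(\xi)=\min_{y\perp a}\int\omega(v)\big(y\cdot v+a\cdot\xi(v)\big)^2$$
for regular $a$, and $Q_a=0$ otherwise.

\textbf{Step 2: the signs force $\E Q_a(\xi)$ to be small.} Let $a=a_j$ be a regular Gaussian row outside $\Gamma\cup\{a_i\}$. After scaling, $a_j'=a+\delta y$ with $y\perp a$ and $|y|\le2$. Put $f(v)=y\cdot v+a\cdot\xi(v)$, so that $|f|\le d^3$ and
$$a_j'\cdot v'=a\cdot v+\delta f(v)+O(d^5\delta^2).$$
Since $\eps/\delta\le\sqrt\eps$, the hypothesis gives $\pm f\ge-d^Cn^{-1/7}$ wherever $\omega_\pm\ne0$. By (a) and (c),
$$\int\omega|f|\le\int(\omega_+-\omega_-)f+2d^Cn^{-1/7}\int\omega\le d^{C}n^{-1/7}.$$
Thus $Q_{a_j}(\xi)\le d^Cn^{-1/7}$ for every Gaussian row outside $\Gamma\cup\{a_i\}$.

Now $Q_a$ is a quadratic form in at most $(m+1)d$ coordinates of $\Delta$, with coefficients bounded by $d^C$. By Hoeffding's inequality, the average of each coefficient over these rows is within $d^Cn^{-1/3}$ of its mean. This holds for all coefficients and all $i$ with probability $1-o(1)$, on an event that does not depend on $\Delta$. Taking $A_0$ large, we obtain
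\begin{equation}\label{eq:upper}
\E Q_a(\xi)\le d^Cn^{-1/7}\le d^{-18}.
\end{equation}

\textbf{Step 3: only projective motions have small $\E Q_a$.} Let $P_v=I-vv^\top$. For traceless $M$, a computation on the sphere gives $\int|P_pMp|^2dp\ge(d^{-1}-2d^{-2})\|M\|_F^2$. Hence
\begin{equation}\label{eq:M}
\|P_vMv\|_{L^2(\nu)}^2\ge\|M\|_F^2/(2d).
\end{equation}
Project $\xi$ in $L^2(\mu)$ onto the fields of the form $P_vMv$, and write $\xi=P_vM_iv+\eta$ with $M_i$ traceless. By \eqref{eq:M}, $\|M_i\|_F\le2d^{5/2}$. The residual satisfies
$$|\eta(v)|\le d^3,\qquad\eta(v)\perp v,\qquad\int\eta(v)v^\top=0.$$
Where $\omega\ne0$, we have $a\cdot P_vM_iv=y_0\cdot v+O(d^C\eps)$, with $y_0$ the projection of $M_i^\top a$ to $a^\perp$. This term is absorbed by the minimum over $y$. So for regular $a$, completing the square and using (b),
\begin{equation}\label{eq:square}
Q_a(\xi)\ge\int\omega\,(a\cdot\eta)^2-Cd\,\Big|\int\omega\,(a\cdot\eta)\,v\Big|^2-d^C\eps.
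\end{equation}
Write $\|\eta\|$ for the norm in $L^2(\mu)$. Since $a\cdot\eta(v)$ is independent of $a\cdot v$, the first integral has mean at least $\|\eta\|^2/2$. By H\"older's inequality, irregular $a$ contribute at most $Cd^7(d^{-100})^{1/4}=Cd^{-18}$ to this mean.

To bound the second term, expand the square as an integral over pairs $v,u$, and put $s=v\cdot u$. When $|s|\le1/2$ and $\omega(v)\omega(u)\ne0$, the component of $a$ in the span of $v$ and $u$ is $O(\eps)$. Averaging over the independent orthogonal component gives
$$\E\Big|\int\omega\,(a\cdot\eta)v\Big|^2=\iint4sK(s)\Big[\eta(v)\cdot\eta(u)+\frac{s\,(\eta(v)\cdot u)(\eta(u)\cdot v)}{1-s^2}\Big]+O(d^C\eps).$$
Here $K(s)=K(0)+O(s^2)$, and the leading term vanishes:
$$\iint s\,\eta(v)\cdot\eta(u)=\Big\|\int\eta(v)v^\top\Big\|_F^2=0.$$
By symmetry and \eqref{eq:tail}, the remaining terms are at most
$$C\iint\Big(|s|^3|\eta(v)|^2+s^2(\eta(v)\cdot u)^2\Big)\le Cd^{-3/2}\|\eta\|^2.$$
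Thus \eqref{eq:square} gives $\E Q_a(\xi)\ge\|\eta\|^2/4-Cd^{-18}$. With \eqref{eq:upper}, we find $\|\eta\|\le Cd^{-9}$.

\textbf{Step 4: one map corrects all rows.} For each $i$, the field $\xi$ is within $Cd^{-9}$ of $P_vM_iv$ in both $L^2(\nu)$ and $L^2(\nu_i)$. By \eqref{eq:M}, $\|M_i-M_0\|_F\le Cd^{-17/2}$. On the support of $\nu_i$, we have $a_i\cdot v=0$ and $a_i\cdot\xi(v)=-\Delta_i\cdot v$. Therefore
$$\|(\Delta_i+M_0^\top a_i)\cdot v\|_{L^2(\nu_i)}\le Cd^{-8}.$$
The second moment of $\nu_i$ is at least $1/(2d)$ in every direction of $a_i^\perp$. So $\Delta_i+M_0^\top a_i$ is within $Cd^{-15/2}$ of a multiple of $a_i$. Take $G=I+\delta M_0$, and choose $\gamma_i$ to remove this multiple. The remaining error is at most $Cd^{-15/2}\delta+d^C\delta^2\le d^{-6}\delta$.
\end{proof}

To prove Theorem~\ref{thm:first}, begin with Lemma~\ref{lem:coarse}. By (F1), the sign vector of a stable vertex $v$ is that of $v'$ or $-v'$. It is that of $v'$, because some row has $a_j\cdot v>1$. We may thus apply Lemma~\ref{lem:refine} repeatedly until the error is below $\sqrt\eps=e^{-d/200}$. \qed

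\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Patterns that specify their input}
\begin{lem}\label{lem:landmark}
Fix a set of $2m$ Gaussian rows. With probability $1-o(1)$, these rows determine a probability measure $\lambda$ on finitely many unit vectors, called \emph{landmarks}, with the following properties.
\begin{enumerate}
\item[(i)] Each landmark has $v_0\ge d^{-1/2}$. For independent $v,u\sim\lambda$,
$$\Pr(|v\cdot u|>s)+\Pr(v_0>s)\le Cd\,e^{-ds^2/100}.$$
\item[(ii)] For each landmark $v$, some activation pattern occurs arbitrarily close to $v$ and has a cell $(\sigma_j)$ with this property: every unit $x$ satisfying $\sigma_ja_j\cdot x\ge-d\sqrt\eps$ for all $j$ lies within $\eps^{1/5}$ of $v$.
\end{enumerate}
\end{lem}
\begin{proof}
Construct $\nu$ from the first $m$ rows, and let $a$ be one of the others. For a vertex $v$ with rows $S$, write $a=(a\cdot v)v+\sum_{l\in S}c_la_l$. Each $c_l$ is Gaussian with variance at least $1/(4d)$, and is independent of $a\cdot v$. Define
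$$\tilde\omega(v)=\omega_+(v)\,\One\{v_0\ge d^{-1/2},\ \min_l|c_l|\ge\eps^{1/4}\}.$$
Then $\E\int\tilde\omega\,d\nu\ge c$. By \eqref{eq:tail} and \eqref{eq:two},
$$\E\iint\tilde\omega(v)\tilde\omega(u)\,e^{d((v\cdot u)^2+v_0^2)/100}\,d\nu\,d\nu\le C.$$
By the Paley--Zygmund and Markov inequalities, with probability bounded below we have $\int\tilde\omega\,d\nu\ge c/2$ and the double integral is at most $d$. With probability $1-o(1)$, one of the $m$ choices of $a$ succeeds. Let $\lambda$ be the normalization of $\tilde\omega\,d\nu$ for the first such choice. This proves (i).

For a landmark $v$, consider the open cone where $a\cdot x>0$ and $c_la_l\cdot x<0$ for all $l\in S$. Its closure contains $v$, so some pattern occurs in this cone arbitrarily close to $v$. Let $x$ be as in (ii) for this pattern. We have
$$\sum_{l\in S}(-c_la_l\cdot x)=(a\cdot v)(v\cdot x)-a\cdot x\le2d\sqrt\eps.$$
Each summand is at least $-|c_l|d\sqrt\eps$, and $\sum|c_l|\le d^3$ by stability. Hence each has modulus at most $d^5\sqrt\eps$, and $|a_l\cdot x|\le d^5\eps^{1/4}$. By stability, $x$ is within $\eps^{1/5}$ of $v$ or $-v$. The inequality for row $0$ excludes $-v$.
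\end{proof}

\subsection{Landmarks near three boundaries}
Define feature maps
$$\phi^0(x)=x,\qquad\phi^k(x)=\big(\sqrt{2/n_k}\,\ReLU(z^k(x)),\ x_0\big).$$
A neuron in layer $k$ is $z(x)=w\cdot\phi^{k-1}(x)$, where $w$ is standard Gaussian. With probability $1-o(1)$, uniformly over unit $x,y$,
\begin{equation}\label{eq:kernel}
\begin{aligned}
|\phi^k(x)|^2&=1+kx_0^2+O(d^{-1/2}),\\
\phi^k(x)\cdot\phi^k(y)&=\varrho_k+O\big(|x\cdot y|+|x_0|+|y_0|+d^{-1/2}\big),
\end{aligned}
\end{equation}
where $\varrho_0=0$ and $\varrho_k\in(0,1)$ for $k\ge1$. The same holds after omitting any two neurons from $\phi^k$.

This is the usual kernel estimate (compare \cite{DFS}). Given the lower layers, $\phi^k(x)\cdot\phi^k(y)-x_0y_0$ is an average of independent subexponential variables. Its mean is $2\E[\ReLU(U)\ReLU(V)]$, a Lipschitz function of the covariance of the Gaussian preactivations $U,V$. The constant $\varrho_k$ is its value for unit variances and correlation $\varrho_{k-1}$. Since $n_k\ge d^3$ and the features are $d^C$-Lipschitz, Bernstein's inequality and a net of $d^{Cd}$ points give \eqref{eq:kernel}.

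\begin{lem}\label{lem:density}
Fix $\lambda$ satisfying Lemma~\ref{lem:landmark}(i), and three feature maps satisfying \eqref{eq:kernel}. Let $X(v)\in\R^3$ consist of their inner products with three independent standard Gaussian vectors. There are constants $T,C_1,c_1>0$, depending only on $L$ and $A$, with the following property. Suppose $\chi:\R^3\to\R$ is supported within $d^{-T}$ of the origin, and
$$\int\chi=1,\qquad\int|\chi|=O(1),\qquad|\chi|\le e^{2c_1d}.$$
Then $\int\chi(X(v))\,d\lambda(v)\ge d^{-C_1}$ with probability $1-O(d^{-3A})$.
\end{lem}
\begin{proof}
We first remove the correlation common to all inputs. If $\Sigma=\int uu^\top d\lambda$, then $\|\Sigma\|_F^2=\iint(v\cdot u)^2\le C\log d/d$. So $\int|v\cdot u|\,d\lambda(u)\le d^{-1/5}$ for every unit $v$.

For each of the three maps $\phi$, let $\varrho$ be its constant in \eqref{eq:kernel} and put $\bar\phi=\int\phi\,d\lambda$. Then $\phi(v)\cdot\bar\phi=\varrho+O(v_0+d^{-1/5})$ and $|\bar\phi|^2=\varrho+O(d^{-1/5})$. If $\varrho>0$, condition on the coordinate $\zeta$ of the Gaussian vector along $\bar\phi$; otherwise put $\zeta=0$. Except with probability $O(d^{-3A})$, all three values satisfy $\zeta^2\le6A\log d$.

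Let $p$ be an even constant with $p\ge33A$. For independent $v^1,\ldots,v^p\sim\lambda$, put
$$\kappa=d^{-1/5}+\max_{i\ne l}|v^i\cdot v^l|+\max_iv^i_0.$$
Each coordinate of $X$ at these points has conditional means $(\sqrt\varrho+O(\kappa))\zeta$ and covariance $(1-\varrho)I+O(\kappa)$. Let $W\ge d^{-C}$ be the product, over the three coordinates, of the density of $N(\sqrt\varrho\,\zeta,1-\varrho)$ at zero. With $Z=\int\chi(X)\,d\lambda$, the conditional moment $\E(Z/W-1)^p$ is the average over tuples of
\begin{equation}\label{eq:alt}
\sum_{J\subseteq\{1,\ldots,p\}}(-1)^{|J|}\,W^{-|J|}\,\E\prod_{i\in J}\chi(X(v^i)).
\end{equation}

Fix a small constant $\kappa_0$. Tuples with $\kappa>\kappa_0$ have probability at most $e^{-cd}$, so their contribution is exponentially small if $c_1$ is small enough. For the other tuples, the joint densities and their gradients are bounded. Those with $3d^{-1/5}<\kappa\le\kappa_0$ have probability at most $\exp(-cd^{3/5})$, so they contribute less than any power of $1/d$.

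Suppose then that $\kappa\le3d^{-1/5}$. Let $D_J$ be the joint density of $(X(v^i))_{i\in J}$ at zero, divided by $W^{|J|}$. For $T$ large enough, \eqref{eq:alt} equals $\sum_J(-1)^{|J|}D_J+O(d^{-p})$.

Regard this sum as a function of the $O(\kappa)$ error terms in the means and covariances. It is analytic and bounded when these terms are complex numbers of modulus at most $1/\log d$. Each term involves one or two indices. If all terms involving an index $i$ vanish, then $D_{J\cup\{i\}}=D_J$ for every $J$, and the sum is zero. So every monomial in its Taylor series involves every index, and has degree at least $p/2$. By the Schwarz lemma, the sum is $O((\kappa\log d)^{p/2})=O(d^{-p/11})$.

Thus $\E(Z/W-1)^p=O(d^{-3A})$, and Markov's inequality gives $Z\ge W/2$ with the required probability.
\end{proof}

\subsection{From signs to weights}
Construct two measures by Lemma~\ref{lem:landmark}, from disjoint sets of rows that exclude $a_1$. From now on, a landmark is a point in the support of either. Put $\tau=e^{-c_1d}$.

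\begin{lem}\label{lem:weights}
With probability $1-o(1)$, the following holds for every neuron $z=w\cdot\phi$ in a layer $k\ge2$, where $\phi=\phi^{k-1}$. If $w'$ is a unit vector, $\eta\ge0$, and
\begin{equation}\label{eq:signs}
\sgn(z(v))\,w'\cdot\phi(v)\ge-\eta\qquad\text{for all landmarks }v,
\end{equation}
then $\big|w'-w/|w|\big|\le d^C(\eta+\tau)$.
\end{lem}
\begin{proof}
We may assume that all coordinates of all the vectors $w$ have modulus in $[d^{-3A},d]$. Fix $z$, a neuron $j\ne1$ of layer $k-1$, and a sign $\pm$. Let $\lambda$ be one of the two measures, chosen not to use row $j$ if $k=2$. We will construct a function $F$ on landmarks such that
\begin{enumerate}
\item[(a)] wherever $F(v)\ne0$, it has the sign of $z(v)$, and $|z(v)|<\tau$;
\item[(b)] $\int|F|\,d\lambda\le d^C$;
\item[(c)] $Y=\int F\phi\,d\lambda$ has $Y_j=\pm1$, and $|Y_l|\le d^{-3A}$ for every coordinate $l\notin\{1,j\}$.
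\end{enumerate}

\textbf{Step 1: isolating two bends.} Let $z_j,z_1$ be the preactivations of neurons $j$ and $1$ in layer $k-1$. Put
$$\alpha=c_jz_j,\qquad\beta=c_*z_1,\qquad R=\sum_{l\ne1,j}w_l\phi_l,$$
where $c_j=|w_j|\sqrt{2/n_{k-1}}$ and $c_*=|w_1|\sqrt{2/n_{k-1}}$ lie in $[d^{-4A},d]$. Then $z=R+H(\alpha,\beta)$, where
$$H(\alpha,\beta)=s_j\ReLU(\alpha)+s_1\ReLU(\beta),\qquad s_l=\sgn(w_l).$$
Condition on $w_j$, $w_1$, the layers below $k-1$, and the other neurons of layer $k-1$. This fixes $\lambda$ and all $\phi_l$ with $l\notin\{1,j\}$. The triple $X=(z_j,z_1,R)$ is then as in Lemma~\ref{lem:density}.

On $[-1,1]^2$, the function $\ReLU(\alpha)$ is not of the form $P(\alpha,\beta,H)$ for a polynomial $P$. Otherwise, the negative and positive quadrants would give the polynomial identities
$$P(\alpha,\beta,0)=0,\qquad P(\alpha,\beta,s_j\alpha+s_1\beta)=\alpha,$$
which conflict at $(\alpha,\beta)=(1,-s_js_1)$. Let $q$ be a constant, to be chosen below. By orthogonal projection in $L^2$, there is a bounded function $\psi$ supported on $[-1,1]^2$ with
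\begin{equation}\label{eq:psi}
\int\psi\,\ReLU(\alpha)=1,\qquad\int\psi\,P(\alpha,\beta,H)=0\quad\text{whenever }\deg P\le q.
\end{equation}
Put $t=d^{-T-5A}$ and $\Psi=\pm\psi(\alpha/t,\beta/t)$, and define
$$F=t^{-3}\tau^{-1}\,\Psi\cdot\One\{0<\sgn(\Psi)\,z<\tau\}.$$
This satisfies (a). We will normalize it at the end of Step 3.

\textbf{Step 2: coordinate $j$ is large.} As a function of $X\in\R^3$, the expression $\chi=\pm c_jc_*F\ReLU(\alpha)$ satisfies the hypotheses of Lemma~\ref{lem:density}. Since $\phi_j=\ReLU(\alpha)/|w_j|$, we get $\pm Y_j\ge d^{-C_1-3}$ with probability $1-O(d^{-3A})$. Neither $C_1$ nor $t$ depends on $q$.

\textbf{Step 3: the other coordinates cancel.} For $l\notin\{1,j\}$,
$$\E Y_l^2=\iint\phi_l(v)\phi_l(u)\,\E[F(v)F(u)]\,d\lambda\,d\lambda.$$
Pairs with $\max\{|v\cdot u|,v_0,u_0\}>\kappa_0$ contribute an exponentially small amount, after decreasing $c_1$ if necessary. For any other pair, the six values of $(\alpha,\beta,R)$ at $v$ and $u$ have a Gaussian density whose derivatives of order $i$ are $O(d^{4A(i+4)})$, by \eqref{eq:kernel}.

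Fix the three values at $u$ and integrate over those at $v$. Up to an error $d^C\tau$, integrating over the window for $R$ evaluates the density at $R=-H(\alpha,\beta)$. Expand the density to order $q$ about $(\alpha,\beta,R)=0$. Since $H$ is positively homogeneous, \eqref{eq:psi} annihilates the Taylor polynomial. The integral of $|F|$ over $(\alpha,\beta,R)$ is $O(1/t)$, so the remainder gives
$$|\E[F(v)F(u)]|\le O\big(t^{-2}\,t^{q+1}d^{4A(q+5)}\big)+d^C\tau.$$
As $t\le d^{-5A}$, this is smaller than any prescribed power of $1/d$ once $q$ is large. By Markov's inequality, all $|Y_l|\le d^{-C_1-3-3A}$ with probability $1-O(d^{-3A})$. Also $\E|F(v)|\le d^C$, so (b) holds with the same probability for a larger $C$. Dividing $F$ by $|Y_j|$ gives (a)--(c). There are $O(d^{2A})$ choices of $z$, $j$ and sign, so all the constructions succeed with probability $1-o(1)$.

Two further facts hold for all $z$ with probability $1-o(1)$. First, there are landmarks with $0<z(v)<\tau$ and with $-\tau<z(v)<0$. To see this, apply Lemma~\ref{lem:density} to the normalized indicator of $\{|\alpha|,|\beta|\le t,\ 0<\pm z<\tau\}$. Second, a fixed landmark has $|z(v)|\ge d^{-3A}$, because $z(v)$ has bounded density.

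\textbf{Step 4: solving the inequalities.} Write $w'=\theta w+\Delta$ with $\Delta_1=0$, so that $|\theta|\le d^{3A}$. Put $e=\eta+\tau$. By (a), (b) and \eqref{eq:signs}, we have $Y\cdot w'\ge-d^C\eta$ and $|Y\cdot w|\le d^C\tau$. Hence $Y\cdot\Delta\ge-d^Ce$. Using (c) for both signs,
$$|\Delta_j|\le d^{-3A}\|\Delta\|_1+d^Ce\qquad\text{for each neuron }j.$$
For the bias coordinate, apply \eqref{eq:signs} at the two landmarks with $0<\pm z(v)<\tau$. Since $v_0\ge d^{-1/2}$,
$$|\Delta_{\rm bias}|\le C\sqrt d\sum_j|\Delta_j|+d^Ce.$$
Summing gives $\|\Delta\|_1\le\frac12\|\Delta\|_1+d^Ce$, so $|w'-\theta w|\le d^Ce$.

The lemma is trivial unless $e$ is smaller than a large fixed power of $1/d$. In that case $|\theta||w|=1+O(d^Ce)$, and \eqref{eq:signs} at the landmark with $|z(v)|\ge d^{-3A}$ forces $\theta>0$.
\end{proof}

\subsection{Completing the proof}
Suppose $\C(\N')\supseteq\C(\N)$. Apply Theorem~\ref{thm:first} to the first layers. A further change of coordinates $I+O(\sqrt{\eps/d})$ makes $a_0'=a_0$ exactly and keeps all row errors $O(\sqrt\eps)$. Up to a positive scalar, the combined map preserves $x_0$, so it is an affine change of input.

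Let $v$ be a landmark. The pattern in Lemma~\ref{lem:landmark}(ii) occurs in $\N'$ at some unit vector $x'$, and the lemma gives $|x'-v|\le\eps^{1/5}$. For every neuron with $z(v)\ne0$, its counterpart $z'$ in $\N'$ has $\sgn z'(x')=\sgn z(v)$.

Suppose inductively that, after scaling, the parameters below layer $k$ agree to within $\delta_{k-1}\le1$. Then the features of $\N'$ at $x'$ are within $\eta=d^C(\delta_{k-1}+\eps^{1/5})$ of $\phi^{k-1}(v)$. So the normalized parameters of each neuron in layer $k$ of $\N'$ satisfy \eqref{eq:signs}. By Lemma~\ref{lem:weights}, we may scale these neurons so that
$$\delta_k\le d^C(\delta_{k-1}+\eps^{1/5}+\tau).$$
Since $L$ is fixed, $\delta_L\le e^{-cd}$. \qed

\section{Proofs of Theorem \ref{thm:alg} and Proposition \ref{prop:lower}}\label{app:alg}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By uniform convergence for VC classes, the fraction of rows separating unit vectors $x,y$ is $\angle(x,y)/\pi+O(\sqrt{d/n})$, uniformly in $x$ and $y$. Fix a unit vector in each cell. The greedy choice of axes succeeds, and their vectors are within $Cdn^{-2/5}$ of an orthonormal basis. If $a_j\cdot x>0$, the angle from $x$ to the negative side of row $j$ is $\pi/2-\angle(x,a_j)$. So the cell chosen for row $j$ is within $Cn^{-2/5}$ of $a_j/|a_j|$. Initially, therefore,
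\begin{equation}\label{eq:inv}
\hat a_j=\gamma_jU(a_j+h_j),\qquad|h_j|\le\delta,
\end{equation}
with $U$ orthogonal and $\gamma_j\in[1/2,2]$.

We show that \eqref{eq:inv} persists, with the $\gamma_j$ and the singular values of $U$ in $[1/3,3]$. Linearization changes each constraint by at most $d^5\delta^2$. So the corrections $-\gamma_jUh_j$ are feasible. Any solution has errors $|h_j|\le d\delta$, and violates the exact sign constraints at stable vertices by $O(d^5\delta^2)$. Lemma~\ref{lem:refine}, applied with $d\delta$, restores \eqref{eq:inv} with $\delta/2$. It changes $U$ and $\gamma_j$ by factors $1+O(d^5\delta)$, whose product over all rounds is $1+o(1)$. At the end, as above, we may adjust $U$ to be an affine change of input.

The set used to locate a pattern contains all inputs with that pattern, in the estimated coordinates. So each $\hat x$ is within $\eps^{1/6}$ of such an input. By Lemma~\ref{lem:landmark}(ii), the pattern of every landmark is kept. In layer $k$, use slack $d^{C_k}(\tau+\eps^{1/6})$, with constants $C_k$ increasing sufficiently fast. By induction, the suitably scaled true parameters are feasible, and any solution satisfies \eqref{eq:signs} with $\eta\le d^C(\tau+\eps^{1/6})$. Lemma~\ref{lem:weights} gives the required accuracy. All scale factors remain between $d^{-C}$ and $d^C$.

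The linear programs have size $d^{O(d)}$. The condition of maximum norm $1$ is handled by trying each coordinate and sign. Testing a diameter and choosing $\hat x$ are semialgebraic problems in $O(d)$ variables, which take time $d^{O(d)}$ \cite{Renegar}. Rounding to $O(d)$ bits does not affect the estimates. Finally, $|\C(\N)|\ge\binom n{d-1}\ge d^d$, so the running time is polynomial in $|\C(\N)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a neuron $z$ in the last hidden layer. The other neurons divide $\R^{\nin}$ into pointed convex polyhedra, with $d^{O(d)}$ vertices in total. On each polyhedron $z$ is affine, so its infimum and supremum are infinite or attained at vertices. The bias of $z$ is an independent standard Gaussian. Hence with probability $1-o(1)$, we have $|z|>d^{-Cd}$ at every vertex. Changing this bias by $d^{-Cd}$ then leaves the code unchanged.

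Suppose an equivalence brings the new network within $\gamma$ of $\N$, where $\gamma$ is exponentially small. With probability $1-o(1)$, the rows $a_1,\ldots,a_d$ form a basis with condition number at most $d^C$, in which all coordinates of $a_0$ have modulus at least $d^{-C}$. The affine map fixes $a_0$ and nearly fixes the direction of each basis vector, so it is within $d^C\gamma$ of the identity. Layer by layer, all scalings are then within $d^C\gamma$ of $1$. The change in the bias is therefore at most $d^C\gamma$, which proves the claim after increasing $C$.
\end{proof}

\end{document}
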